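\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\xhdr}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\bo}{\mathbf{o}}
\newcommand{\ev}{\mathrm{ev}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tG}{\widetilde{G}}
\newcommand{\hG}{\widehat{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\SAO}{\texttt{SAO}}
\newcommand{\EXPp}{\texttt{Exp3.P}}

\begin{document}

\title{Every defense is a test:\\ a converse for best-of-both-worlds bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
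\maketitle

\begin{abstract}
A best-of-both-worlds bandit algorithm exploits benign rewards while defending itself against an adversary. The first such algorithm, {\SAO}, defends itself by testing importance-weighted estimates. We prove a converse: every algorithm with a high-probability regret bound against adaptive adversaries passes a test of this kind. In any finite game, with any feedback, such a bound is equivalent to a deterministic inequality that sums of optimistic estimates satisfy on \emph{every} transcript. With $K$ actions and $n$ rounds, the equivalence leaves the algorithm unchanged, adds $2\log(1/\delta)$ to the regret, and multiplies the failure probability $\delta$ by $K\cdot\mathrm{poly}(\log n,\log(1/\delta))$. A second version, proved with Brouwer's theorem, covers arbitrary nonlinear guarantees on a vector of cumulative payoffs. For bandits with binary rewards whose conditional means are bounded away from zero, one explicit test decides which behaviors can be defended, up to a constant factor in $\log(1/\delta)$ and the regret of \EXPp. Finally, for a fixed game and $\delta=1/\mathrm{poly}(n)$, an essentially optimal tradeoff between attack and defense can be computed from quasi-polynomially many small linear programs.
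\end{abstract}

\section{Introduction}

In a multi-armed bandit (MAB) problem, an algorithm repeatedly picks one of $K$ arms and sees the reward of that arm only. Its regret is measured against the best arm in hindsight, and so depends on rewards that it never saw. When rewards are i.i.d., the unseen rewards resemble the seen ones, and an inferior arm can be all but abandoned \citep{LR85,ACF02}. When an adversary chooses them, the algorithm has to keep looking \citep{ACFS02}.

\citet{BS12} showed that one algorithm, {\SAO}, does well in both cases. It exploits the arm that looks best, spot-checks the others with probability of order $1/t$, and switches to an adversarial algorithm if its estimates fail a consistency test. They named the underlying tension the \emph{attack-defense tradeoff} and asked for its optimal form. They also placed it in a wider program, that of profiting from benign instances without giving up the worst case. This program has mostly advanced one benign class and one feedback model at a time, with a new algorithm for each upper bound and a new adversary for each lower bound. We ask instead for a description of the constraint that defense imposes.
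\begin{quote}
Which behaviors can be defended? Is there a consistency test that is necessary, as well as sufficient, for a regret guarantee against the adversary?
\end{quote}

\begin{figure}[t]
\centering
\fbox{\begin{minipage}{0.95\textwidth}\small
Known: $K$ actions, $n\ge 3$ rounds, a finite set $Z$ of outcomes, rewards $r(a,z)\in[0,1]$, and signals $\phi(a,z)$.

\smallskip
In round $t=1,\dots,n$:
\begin{enumerate}\setlength{\itemsep}{0pt}
\item[(1)] the algorithm draws $I_t$ from a distribution $p_t$ determined by its past observations;
\item[(2)] the adversary, who knows the algorithm and the whole past but not $I_t$, picks $z_t\in Z$;
\item[(3)] the algorithm observes $o_t=(I_t,\phi(I_t,z_t))$.
\end{enumerate}
Regret: $R_t=\max_i\sum_{s\le t}\big(r(i,z_s)-r(I_s,z_s)\big)$.

\smallskip
MAB is the case $z_t=(g_{1,t},\dots,g_{K,t})\in\cG^K$ and $r(a,z_t)=\phi(a,z_t)=g_{a,t}$, where $\cG\subset[0,1]$ is finite and $1\in\cG$.
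\end{minipage}}
\caption{A finite game with arbitrary feedback.}
\label{fig:game}
\end{figure}

We answer this question for every game of the form shown in Figure~\ref{fig:game}. Call an algorithm \emph{$(R,\delta)$-safe} if $\P(R_n>R)\le\delta$ against every adversary. Throughout, $R\ge0$ and $L=\log(1/\delta)\ge1$. A \emph{transcript} is a sequence $(o_1,\dots,o_n)$ that has positive probability against some adversary.

The standard proof of safety builds estimates that rarely understate the regret. An \emph{optimistic estimator} for action $i$ at scale $\lambda>0$ is a sequence $h_t=h_t(o_1,\dots,o_t)\in(-\infty,\infty]$ such that, after every history and for every value $z$ of $z_t$,
\begin{equation}\label{eq:optimistic}
\E_{I_t\sim p_t}\exp\Big(\lambda\big(r(i,z)-r(I_t,z)-h_t\big)\Big)\le 1 .
\end{equation}
Fix a finite set of scales. A \emph{certificate of regret $R$ at level $x$} consists of an optimistic estimator $h^{i,\lambda}$ for each action and each scale, such that
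\begin{equation}\label{eq:certificate}
\max_i\,\min_\lambda\,\Big(\sum_{t=1}^n h^{i,\lambda}_t+\frac{x}{\lambda}\Big)\le R
\qquad\text{on every transcript.}
\end{equation}
Condition~\eqref{eq:optimistic} concerns one round at a time. Condition~\eqref{eq:certificate} involves neither probability nor any unobserved quantity. Our main result is that this method of proof is complete.

\begin{theorem}\label{thm:main}
There is a set of $N=O(L\log n)$ scales, depending only on $n$ and $L$, such that the following holds for every finite game and every algorithm.
\begin{itemize}\setlength{\itemsep}{0pt}
\item[(a)] If the algorithm has a certificate of regret $R$ at level $x$, then it is $(R,KNe^{-x})$-safe.
\item[(b)] If the algorithm is $(R,e^{-L})$-safe and $x=L-4\log N-10$ is nonnegative, then it has a certificate of regret $R+2L$ at level $x$.
\end{itemize}
\end{theorem}

Part (a) is the usual Chernoff argument, and the content lies in part (b). Nothing depends on the number of outcomes or signals, and the algorithm need not see its own rewards. For $\delta=n^{-c}$ and $R\ge\sqrt n$, part (b) loses only a factor $1+o(1)$ in $R$ and in $L$.

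The estimators in Theorem~\ref{thm:main} depend on the algorithm. For MAB they can be replaced by one explicit family. Let $\hG_t=\sum_{s\le t}g_{I_s,s}$ and $D=\{2^{-j}:0\le j\le\lceil2\log_2n\rceil\}$, and put
\begin{equation}\label{eq:test}
\tG^\lambda_{i,t}=t-\frac1\lambda\sum_{s\le t:\,I_s=i}\log\Big(1+\frac{e^{\lambda(1-g_{i,s})}-1}{p_{i,s}}\Big),
\qquad
T_t(x)=\max_i\,\min_{\lambda\in D}\Big(\tG^\lambda_{i,t}+\frac x\lambda\Big)-\hG_t .
\end{equation}
The statistic $T_t(x)$ uses only the actions, their rewards and their sampling probabilities. An \emph{environment} is any strategy of the adversary. Call it \emph{$\mu$-regular} if each $g_{i,t}$ equals $1$ with probability at least $\mu$, given $o_1,\dots,o_{t-1}$. For binary rewards this says that the conditional means are at least $\mu$. No stationarity or independence is assumed.

\begin{theorem}\label{thm:test}
Consider the MAB problem, and let $N$ be as in Theorem~\ref{thm:main}.
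\begin{itemize}\setlength{\itemsep}{0pt}
\item[(a)] For every algorithm and adversary, with probability at least $1-K|D|e^{-x}$ we have $R_t\le T_t(x)$ for all $t$.
\item[(b)] Let the algorithm be $(R,e^{-L})$-safe with $L\le n$. Let $\eta\in(0,1)$, and suppose that $x=\mu L/10-\log(KN/\eta)-1$ is nonnegative. In every $\mu$-regular environment, with probability at least $1-\eta$ we have $T_t(x)\le R+L$ for all $t$.
\end{itemize}
\end{theorem}

So a behavior can be defended essentially if and only if it passes this one test (Corollary~\ref{cor:defend}). We deduce that the sampling schedule of {\SAO} is forced on typical runs (Corollary~\ref{cor:schedule}). Theorem~\ref{thm:main} also turns safety into a constraint on $KN$ observable running sums. The best attack subject to a given defense can then be found by dynamic programming (Corollary~\ref{cor:frontier}).

Regret against one action is a single hidden sum, and we treat that case in Section~\ref{sec:scalar}. Section~\ref{sec:general} proves completeness for an arbitrary statement about $d$ hidden sums, at a cost of $O(d\log n)$ in the level. Section~\ref{sec:tradeoff} returns to the attack-defense tradeoff.

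\xhdr{Discussion.}
Backward induction always gives \emph{some} supermartingale that proves a true tail bound, namely the worst-case conditional probability of failure. It is an unstructured function of the unobserved regret so far. Our theorems say that it can be replaced by a few exponentials of that regret, and this is what produces additive estimates. The choice of scale must be left until the transcript is known, since an arm that trails by $\sqrt n$ and an arm that trails by $n$ call for different precision.

The results concern high-probability guarantees against adaptive adversaries, with finite outcome sets. They do not characterize pseudo-regret, or guarantees against oblivious adversaries only. They describe the tradeoff by a criterion and by a dynamic program, and do not give a closed-form rate for every game.

\xhdr{Related work.}
For pseudo-regret, the work that followed \citet{BS12} reached optimal orders in both the stochastic and the adversarial model \citep{SS14,AC16,ZS21}; see \citet{DWZ23} and \citet{Z26} for later developments. High-probability guarantees cost more. \citet{AC16} showed that they rule out stochastic regret $(\log n)^\beta$ with $\beta<2$, and \citet{LLWZZ21} extended this to linear bandits. \citet{GL16} proved high-probability minimax lower bounds. These arguments perturb particular stochastic instances.

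For general feedback, the closest results use exploration by optimization \citep{LS20,LG21}. \citet{FRSS22} prove a high-probability upper bound with optimized estimators at one learning rate. It is stated in terms of the decision-estimation coefficient, and their lower bound, which requires observed rewards, uses a localized version of that coefficient. With unobserved rewards, characterizations of this type can have polynomial gaps \citep{FFGR23}. That line of work bounds the minimax value by a one-round quantity. Ours is less explicit, but it applies to each algorithm and loses no constant factor.

The nearest results in spirit assume full information. \citet{C65} and \citet{FRS15} study which data-dependent regret bounds are achievable, and \citet{RS17} prove an equivalence between martingale tail bounds and deterministic regret inequalities. In statistics, \citet{V39} and \citet{RRLK20} show that sequential tests reduce to nonnegative martingales, without the exponential form that we need. \citet{HLZ24} propose auditing regret from logged sampling probabilities.

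Several of our tools are known. Lemma~\ref{lem:kelly} is the optimality condition for log-optimal betting \citep{K56,BC88}, which underlies optimal e-variables \citep{GHK24,LRR25}. Related one-round factors appear in randomness certification \citep{ZKB18}. The change of measure is Cram\'er's exponential tilting. The estimate in~\eqref{eq:test} is a close relative of implicit exploration \citep{N15} and logarithmic smoothing \citep{SAAC24}.

\xhdr{High-level ideas.}
Suppose first that the transcript is drawn from a known distribution $q$. At each scale, the best estimator solves a betting problem. The dual solution is a \emph{story}: a random sequence of hidden outcomes that explains the transcript. An adversary can make a story come true if it is lucky with the algorithm's coins. The likelihood ratio that measures this luck is exactly the Chernoff supermartingale, evaluated on the story.

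If no scale certifies the bound, then a story that \emph{barely} violates it needs little luck, which contradicts safety. The difficulty is to find such a story. The right scale depends on the whole transcript, while the adversary must act online. Also, the story can jump from far below the bound to far above it between adjacent scales. We therefore \emph{splice} stories, following one for a while and then another. For one hidden sum, a stopping time locates the cut. For $d$ sums, Brouwer's theorem locates $d$ cuts at once. In both cases there are few enough splices for a union bound. The minimax theorem then removes $q$.

\section{Preliminaries}\label{sec:prelim}

An algorithm with private coins fits Figure~\ref{fig:game} if we let $p_t$ be the conditional law of $I_t$ given the past observations. The adversary never sees the coins, so this does not change the law of the play.

Once the algorithm is fixed, we have an instance of the following protocol. There are finite sets $Z$ of outcomes and $O$ of observations. For each history $u$ of fewer than $n$ observations and each $z\in Z$, we are given a distribution $\kappa_u(\cdot\mid z)$ on $O$, and vectors $w_u(z,o)\in\R_+^d$ with $\|w_u(z,o)\|_1\le1$. In round $t$, with $u=(o_1,\dots,o_{t-1})$, the adversary picks $z_t$ using the whole past and private randomness. Then $o_t\sim\kappa_u(\cdot\mid z_t)$. The \emph{hidden sum} is $W=\sum_t w_t$, where $w_t=w_u(z_t,o_t)$.

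A \emph{guarantee} assigns a set $S(\bo)\subset\R^d$ to each transcript $\bo$. It is \emph{$L$-valid} if $\P(W\notin S(\bo))\le e^{-L}$ against every adversary.

\subsection{Bets and concentration}

For $\theta\in\R^d$, a \emph{$\theta$-bet} is a family of functions $b_u:O\to[0,\infty)$ such that
\begin{equation}\label{eq:bet}
\sum_o\kappa_u(o\mid z)\,b_u(o)\,e^{\ip{\theta}{w_u(z,o)}}\le1\qquad\text{for all $u$ and $z$.}
\end{equation}
We write $b_t$ for its value in round $t$, and $B_t=b_1\cdots b_t$ for its \emph{wealth}. Given one bet for each $\theta$ in a finite set $\Theta$, the \emph{evidence against} a point $v\in\R^d$ is
\[
\ev(v)=\max_{\theta\in\Theta}\big(\log B^\theta_n+\ip\theta v\big).
\]
This is a convex function of $v$, determined by the transcript.

We use Ville's inequality: a nonnegative supermartingale that starts at $1$ ever reaches $e^y$ with probability at most $e^{-y}$. By~\eqref{eq:bet}, the process $B_t\exp\ip{\theta}{\sum_{s\le t}w_s}$ is such a supermartingale against every adversary. Hence
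\begin{equation}\label{eq:sound}
\P\big(\ev(W)\ge x\big)\le|\Theta|e^{-x}.
\end{equation}
A weighted average $\bar B$ of the wealths of several $\theta$-bets is again the wealth of a $\theta$-bet. Indeed, $\bar B_t/\bar B_{t-1}$ is a convex combination of the bets, with weights determined by the past. (If $\bar B_{t-1}=0$, bet $0$.)

\subsection{Stories and splices}

Fix any distribution $q$ on transcripts. It need not arise from an adversary. For a history $u$ of positive $q$-probability, let $q_u$ be the conditional law of the next observation. For a distribution $\nu$ on $Z$, put
\[
m_\nu(o)=\sum_z\nu(z)\,\kappa_u(o\mid z)\,e^{\ip\theta{w_u(z,o)}} .
\]
Let $\nu^\theta_u$ maximize $\sum_o q_u(o)\log m_\nu(o)$, where the sum is over the support of $q_u$. The maximum exists by upper semicontinuity. It is finite, because the uniform $\nu$ makes $m_\nu$ positive on that support. Define $b^\theta_u=q_u/m_{\nu^\theta_u}$ on the support of $q_u$, and $b^\theta_u=0$ elsewhere, including at histories of $q$-probability zero. We call $b^\theta$ the \emph{log-optimal bet} for $q$.

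\begin{lemma}\label{lem:kelly}
$b^\theta$ is a $\theta$-bet. If $B$ is the wealth of any $\theta$-bet, then $B_t/B^\theta_t$ is a supermartingale under $q$.
\end{lemma}
\begin{proof}
Write $\nu=\nu^\theta_u$, and let $\delta_z$ be the point mass at $z$. The derivative of the objective at $\nu$ in the direction $\delta_z-\nu$ is at most $0$. That is, $\sum_o q_u(o)m_{\delta_z}(o)/m_\nu(o)\le1$, which is~\eqref{eq:bet}. For any $\theta$-bet $b$ we have $\E_{o\sim q_u}[b_u(o)/b^\theta_u(o)]\le\sum_o m_\nu(o)b_u(o)\le1$, by averaging~\eqref{eq:bet} over $z\sim\nu$.
\end{proof}

We now build a probability measure $\Q$ that carries one story for each $\theta\in\Theta$. In round $t$, after history $u$, draw $o_t\sim q_u$. Then, independently for each $\theta$, draw $z^\theta_t$ from
\[
\pi^\theta_u(z\mid o_t)=\nu^\theta_u(z)\,\kappa_u(o_t\mid z)\,e^{\ip\theta{w_u(z,o_t)}}\big/m_{\nu^\theta_u}(o_t).
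\]
Let $\cF_t$ be generated by all draws up to round $t$. Put $w^\theta_t=w_u(z^\theta_t,o_t)$ and $\iota^\theta_t=\log b^\theta_t+\ip\theta{w^\theta_t}$. From the definitions,
\begin{equation}\label{eq:density}
q_u(o_t)\,\pi^\theta_u(z^\theta_t\mid o_t)=\nu^\theta_u(z^\theta_t)\,\kappa_u(o_t\mid z^\theta_t)\,\exp(\iota^\theta_t).
\end{equation}
A \emph{splice} is a sequence $\sigma_1,\dots,\sigma_n\in\Theta$ in which $\sigma_t$ is $\cF_{t-1}$-measurable. Its hidden sum and its \emph{cost} are
\[
W^\sigma=\sum_t w_t^{\sigma_t},\qquad J^\sigma=\sum_t\iota_t^{\sigma_t}.
\]

\begin{lemma}\label{lem:splice}
Let $\sigma$ be a splice and $y\in\R$.
\begin{itemize}\setlength{\itemsep}{0pt}
\item[(a)] For every stopping time $\tau\ge0$, we have $\Q\big(\sum_{t>\tau}\iota_t^{\sigma_t}<-y\big)\le e^{-y}$.
\item[(b)] If $S$ is $L$-valid, then $\Q\big(W^\sigma\notin S(\bo)\text{ and }J^\sigma\le y\big)\le e^{y-L}$.
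\end{itemize}
\end{lemma}
\begin{proof}
By~\eqref{eq:density}, $\E_\Q[\exp(-\iota^\theta_t)\mid\cF_{t-1}]\le1$ for each $\theta$. Since $\{t>\tau\}\in\cF_{t-1}$, the variable $\exp(-\sum_{t>\tau}\iota_t^{\sigma_t})$ has mean at most $1$. Markov's inequality gives (a).

For (b), consider the following adversary in the real protocol. In round $t$ it plays $z_t\sim\nu_u^{\sigma_t}$ and sees $o_t$. It sets $z_t^{\sigma_t}=z_t$, and privately draws $z^\theta_t\sim\pi^\theta_u(\cdot\mid o_t)$ for the other $\theta$. This lets it compute $\sigma_{t+1}$. If the history leaves the support of $q$, it continues arbitrarily. Let $\P$ be the resulting law. By~\eqref{eq:density}, each point $\omega$ in the support of $\Q$ satisfies $\Q(\omega)=\exp(J^\sigma(\omega))\,\P(\omega)$, and at this point the real hidden sum is $W^\sigma(\omega)$. So the probability in (b) is at most $e^y\,\P(W\notin S(\bo))\le e^{y-L}$.
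\end{proof}

\subsection{From every distribution to every transcript}

\begin{lemma}\label{lem:minimax}
Let a set $X(\bo)\subset\R^d$ be given for each transcript. Suppose that for every $q$ there are bets such that, with $q$-probability at least $1/2$, we have $\ev\ge x$ on all of $X(\bo)$. Then there are bets such that, on every transcript, $\ev\ge x-\log(2|\Theta|)$ on all of $X(\bo)$.
\end{lemma}
\begin{proof}
Call a set of transcripts \emph{good} if one family of bets achieves $\ev\ge x$ on $X(\bo)$ for all its members $\bo$. Every $q$ gives mass at least $1/2$ to some good set. By the minimax theorem for finite games, there is a distribution over good sets that covers each transcript with probability at least $1/2$. For each $\theta$, average the corresponding wealths under this distribution. The averages satisfy $\sum_\theta\bar B^\theta_n e^{\ip\theta v}\ge e^x/2$ for every $\bo$ and $v\in X(\bo)$. The largest term is at least $e^x/(2|\Theta|)$.
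\end{proof}

\section{The case of one hidden sum}\label{sec:scalar}

In this section $d=1$, so $w_t\in[0,1]$. Let $m$ be the least integer with $(1+1/L)^m\ge n$, and put
\[
\lambda_k=(1+1/L)^{k-m},\qquad\Theta=\Lambda=\{\lambda_0,\dots,\lambda_m\},\qquad N=m+1 .
\]
Then $\frac1{2n}\le\lambda_0\le\frac1n$ and $\lambda_m=1$. Also $L+1\le N\le(L+1)\log n+2$.

\begin{theorem}\label{thm:scalar}
Let $U\ge0$ be a function of the transcript such that $\P(W>U)\le e^{-L}$ against every adversary.
\begin{itemize}\setlength{\itemsep}{0pt}
\item[(a)] Let $\eta\in(0,1)$ and suppose $x=L-3\log N-2\log(1/\eta)-7\ge0$. For every $q$, the log-optimal bets satisfy $\ev(U+L)\ge x$ with $q$-probability at least $1-\eta$.
\item[(b)] Suppose $x=L-4\log N-10\ge0$. There are bets that satisfy $\ev(U+L)\ge x$ on every transcript.
\end{itemize}
\end{theorem}

Part (b) follows from part (a) with $\eta=1/2$ and Lemma~\ref{lem:minimax} with $X(\bo)=\{U+L\}$, since $7+3\log2<10$. We prove part (a).

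\subsection{The attacks}

We write a superscript $k$ for $\lambda_k$. The splice that always follows story $k$ has hidden sum $W^k$ and cost $J^k=\log B^k_n+\lambda_kW^k$.

For integers $0\le k<m$ and $1\le j\le N$, let $\tau=\tau_{k,j}$ be the first $t$ such that
\begin{equation}\label{eq:tau}
\lambda_k\sum_{s\le t}\big(w^{k+1}_s-w^k_s\big)\ge j,
\end{equation}
and let $\tau=n$ if there is none. The splice $(k,j)$ follows story $k+1$ in rounds $t\le\tau$, and story $k$ afterwards. The \emph{attacks} are these splices, together with the one that always follows story $0$. There are at most $N^2$ attacks.

Let $\ell=\log(4N/\eta)$, and note that $x+\ell+2\le L$. Let $\rho=L/(L+1)=\lambda_k/\lambda_{k+1}$. By Jensen's inequality, $(b^{k+1})^\rho$ is a $\lambda_k$-bet. Consider the conditions
\begin{align}
J^k&\ge-\ell&&\text{for all }k,\label{eq:e1}\\
\rho\log B^{k+1}_t&\le\log B^k_t+\ell&&\text{for all }t\text{ and all }k<m,\label{eq:e2}\\
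\textstyle\sum_{t>\tau_{k,j}}\iota^k_t&\ge-L&&\text{for all }(k,j).\label{eq:e3}
\end{align}
Lemma~\ref{lem:splice}(a) controls~\eqref{eq:e1} and~\eqref{eq:e3}. Lemma~\ref{lem:kelly} and Ville's inequality control~\eqref{eq:e2}. So all three hold, except with $\Q$-probability at most $2Ne^{-\ell}+N^2e^{-L}$.

\subsection{Analysis: some attack succeeds at low cost}

\begin{lemma}\label{lem:attack}
If \eqref{eq:e1}--\eqref{eq:e3} hold and $\ev(U+L)<x$, then some attack $\sigma$ has $W^\sigma>U$ and $J^\sigma\le x+\ell+4$.
\end{lemma}
\begin{proof}
The assumption $\ev(U+L)<x$ says that
\begin{equation}\label{eq:fail}
\log B^k_n+\lambda_k(U+L)<x\qquad\text{for all }k.
\end{equation}
If $W^0>U$, then story $0$ works: $J^0\le\log B^0_n+1<x+1$, because $\lambda_0W^0\le1$ and $U\ge0$.

Suppose $W^0\le U$. Using~\eqref{eq:e1} and~\eqref{eq:fail} at $k=m$ gives $W^m>U+L-x-\ell\ge U$. Hence $W^k\le U<W^{k+1}$ for some $k$. The same two inequalities at this $k$ give
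\[
0\le\lambda_k(U-W^k)=\big(\log B^k_n+\lambda_kU\big)-J^k<x+\ell\le L .
\]
So there is $j\in\{1,\dots,N\}$ with $j-1\le\lambda_k(U-W^k)<j$. Let $\sigma$ be the splice $(k,j)$. Then $\lambda_k(W^\sigma-W^k)$ is the left side of~\eqref{eq:tau} at $t=\tau$.

If the threshold in~\eqref{eq:tau} is reached, then $\lambda_k(W^\sigma-W^k)\ge j$, so $W^\sigma>U$. Otherwise $W^\sigma=W^{k+1}>U$. The left side of~\eqref{eq:tau} grows by at most $1$ per round, so in both cases $\lambda_k(W^\sigma-W^k)<j+1$. Therefore
\begin{equation}\label{eq:barely}
0<\lambda_k(W^\sigma-U)<2 .
\end{equation}
To bound the cost, write $J^\sigma=J'+J''$, with $J'=\sum_{t\le\tau}\iota^{k+1}_t$ and $J''=\sum_{t>\tau}\iota^k_t$. Since $\rho\lambda_{k+1}=\lambda_k$,
\[
\rho J'+J''=\big(\rho\log B^{k+1}_\tau-\log B^k_\tau\big)+\big(\log B^k_n+\lambda_kU\big)+\lambda_k(W^\sigma-U)<\ell+x+2,
\]
by~\eqref{eq:e2}, \eqref{eq:fail} and~\eqref{eq:barely}. Finally, by~\eqref{eq:e3} and $x+\ell+2\le L$,
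\[
J^\sigma=(1+1/L)(\rho J'+J'')-J''/L\le x+\ell+4.\qedhere
\]
\end{proof}

Apply Lemma~\ref{lem:splice}(b) with $S=(-\infty,U]$ to each attack. We obtain
\[
q\big(\ev(U+L)<x\big)\le2Ne^{-\ell}+N^2e^{-L}+N^2e^{x+\ell+4-L}\le\tfrac12\eta+e^{-7}\eta+4e^{-3}\eta<\eta,
\]
where the bound on the middle term uses $x\ge0$. This proves Theorem~\ref{thm:scalar}.

\subsection{Proof of Theorem~\ref{thm:main}}

The scales are $\lambda/2$ for $\lambda\in\Lambda$.

For (a), suppose $R_n>R$. By~\eqref{eq:certificate}, some action $i$ and scale $\lambda'$ satisfy
\[
\exp\Big(\lambda'\sum_t\big(r(i,z_t)-r(I_t,z_t)-h^{i,\lambda'}_t\big)\Big)>e^x .
\]
By~\eqref{eq:optimistic}, each of these $KN$ variables has mean at most $1$. Apply Markov's inequality and a union bound.

For (b), fix $i$. Let $w_t=\frac12\big(1+r(i,z_t)-r(I_t,z_t)\big)$ and $U=\frac12(n+R)$. Then $W>U$ implies $R_n>R$, so Theorem~\ref{thm:scalar}(b) supplies bets $b^\lambda$. Put $h_t^{i,\lambda/2}=-1-\frac2\lambda\log b^\lambda_t$. Under this substitution, \eqref{eq:bet} becomes~\eqref{eq:optimistic} at scale $\lambda/2$. The inequality $\log B^\lambda_n+\lambda(U+L)\ge x$ becomes $\sum_th_t^{i,\lambda/2}+\frac{x}{\lambda/2}\le R+2L$. \qed

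\section{The general case}\label{sec:general}

We now allow any dimension $d$ and any guarantee, with no convexity or monotonicity. Let
\[
\Theta=\{-1,\,-1+\tfrac1n,\,\dots,\,1\}^d .
\]

\begin{theorem}\label{thm:general}
Let $S$ be an $L$-valid guarantee. There are bets such that, on every transcript $\bo$,
\[
\ev(v)\ge L-5d\log(16n)\qquad\text{for every $v$ at $\ell_1$-distance more than $L$ from $S(\bo)$.}
\]
\end{theorem}

Put $x=L-5d\log(16n)$. By~\eqref{eq:sound}, the convex set $\{v:\ev(v)<x\}$ contains $W$ except with probability $(2n+1)^de^{-x}$. The theorem places this set within distance $L$ of $S(\bo)$. Up to these losses, then, every true guarantee follows from Chernoff bounds on linear functions of $W$.

For example, let $w_t$ be the indicator vector of the pair $(I_t,z_t)$. This covers every criterion that depends on the empirical distribution of play, including approachability of arbitrary sets and the regret of \citet{R99}. In MAB, the choice $w_t=z_t/K$ covers regret bounds that depend on the realized gaps or on the best arm's total reward. In a linear bandit, one can take $w_t$ to be the reward parameter, shifted and rescaled. Then neither direction of the equivalence depends on the number of arms.

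\subsection{The attacks}

Fix $q$, and take its log-optimal bets. Let $\Gamma=\{-n^2,\dots,n^2\}^d$ and $M=|\Gamma|$. Each $\gamma\in\Gamma$ defines a deterministic splice, which in round $t$ follows the story $\theta_t(\gamma)\in\Theta$ with coordinates
\[
\theta_t(\gamma)_j=\frac1n\Big\lfloor\frac{\gamma_j+t-1}{n}\Big\rfloor .
\]
Write $W^\gamma$ and $J^\gamma$ for its hidden sum and cost, and let $\theta(\gamma)=\theta_1(\gamma)$. Three properties follow from the formula.
\begin{itemize}\setlength{\itemsep}{0pt}
\item[(i)] Increasing one coordinate of $\gamma$ by $1$ changes $\theta_t(\gamma)$ in exactly one round. So it moves $W^\gamma$ by at most $2$ in $\ell_1$.
\item[(ii)] $\theta_t(\gamma)-\theta(\gamma)\in\{0,1/n\}^d$ for all $t$.
\item[(iii)] If $\gamma_j=\pm n^2$, then $\theta(\gamma)_j=\pm1$, with the same sign.
\end{itemize}
By (ii) and $w\ge0$, using $b^{\theta_t(\gamma)}$ in round $t$ defines a $\theta(\gamma)$-bet. Let $\ell=\log(8M)$. By Lemmas~\ref{lem:kelly} and~\ref{lem:splice}(a), except with $\Q$-probability $2Me^{-\ell}=1/4$, we have
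\begin{equation}\label{eq:good}
J^\gamma\ge-\ell\qquad\text{and}\qquad\sum_t\log b_t^{\theta_t(\gamma)}\le\log B_n^{\theta(\gamma)}+\ell\qquad\text{for all }\gamma\in\Gamma .
\end{equation}

\subsection{Analysis: every plausible point can be reached}

Let $x_0=L-2\log M-4d-6$.

\begin{lemma}\label{lem:brouwer}
If~\eqref{eq:good} holds and $\ev(v)<x_0$, then some $\gamma\in\Gamma$ has $\|W^\gamma-v\|_1\le L$ and $J^\gamma\le x_0+\ell+2d+1$.
\end{lemma}
\begin{proof}
By (ii) and $\|w\|_1\le1$, replacing $\theta_t(\gamma)$ by $\theta(\gamma)$ in the inner products that make up $J^\gamma$ changes their sum by at most $1$. Combining this with~\eqref{eq:good} and $\ev(v)<x_0$, we get
\begin{equation}\label{eq:sandwich}
-\ell\le J^\gamma\le x_0+\ell+1+\ip{\theta(\gamma)}{W^\gamma-v}\qquad\text{for all }\gamma .
\end{equation}
Extend $\gamma\mapsto W^\gamma$ to a continuous map $F$ on the cube $[-n^2,n^2]^d$, by multilinear interpolation on each unit cell. Consider the map that sends $y$ to the projection of $y+v-F(y)$ onto the cube. By Brouwer's theorem it has a fixed point $y$. At this point, $F_j(y)<v_j$ forces $y_j=n^2$, and $F_j(y)>v_j$ forces $y_j=-n^2$.

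Let $\gamma=\lfloor y\rfloor$, rounded coordinatewise. By (iii) and (i), respectively,
\[
\ip{\theta(\gamma)}{F(y)-v}=-\|F(y)-v\|_1\qquad\text{and}\qquad\|W^\gamma-F(y)\|_1\le2d .
\]
Substituting in~\eqref{eq:sandwich} gives
\[
-\ell\le J^\gamma\le x_0+\ell+2d+1-\|F(y)-v\|_1 .
\]
This bounds $J^\gamma$ as claimed. It also gives $\|W^\gamma-v\|_1\le x_0+2\ell+4d+1=L-5+2\log8<L$.
\end{proof}

Let $X(\bo)$ be the set of points at distance more than $L$ from $S(\bo)$. Suppose that~\eqref{eq:good} holds and that $\ev(v)<x_0$ for some $v\in X(\bo)$. Then the splice given by Lemma~\ref{lem:brouwer} has $W^\gamma\notin S(\bo)$. By Lemma~\ref{lem:splice}(b), the $q$-probability that such a $v$ exists is therefore at most
\[
\tfrac14+Me^{x_0+\ell+2d+1-L}=\tfrac14+8e^{-5-2d}<\tfrac12 .
\]
Lemma~\ref{lem:minimax} now gives bets with $\ev\ge x_0-\log(2|\Theta|)$ on $X(\bo)$, for every transcript. Since $n\ge3$, the total loss in the level is
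\[
2d\log(2n^2+1)+d\log(2n+1)+4d+6+\log2\le5d\log n+6.4d+6.7\le5d\log(16n).
\]
This proves Theorem~\ref{thm:general}.

\section{The attack-defense tradeoff}\label{sec:tradeoff}

\subsection{One test for multi-armed bandits}

We prove Theorem~\ref{thm:test}. For arm $i$, take $w_t=g_{i,t}$, and let $G_{i,t}=\sum_{s\le t}g_{i,s}$. The estimate $\tG^\lambda_{i,t}$ corresponds to the bet
\[
\tilde b^\lambda_t=e^{-\lambda}\ \text{ if }I_t\ne i,\qquad
\tilde b^\lambda_t=e^{-\lambda}\Big(1+\frac{e^{\lambda(1-g_{i,t})}-1}{p_{i,t}}\Big)\ \text{ if }I_t=i,
\]
whose wealth is $\exp(-\lambda\tG^\lambda_{i,t})$. The left side of~\eqref{eq:bet} equals $1$ when $p_{i,t}>0$, and is at most $1$ when $p_{i,t}=0$. So $\exp(\lambda(G_{i,t}-\tG^\lambda_{i,t}))$ is a supermartingale. Ville's inequality and a union bound over $i$ and $\lambda\in D$ give part (a).

For part (b), we show that this bet competes with every other bet once its scale is reduced by a constant factor. The following one-round inequality is proved in Appendix~\ref{app:compare}.

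\begin{lemma}\label{lem:compare}
Let $b$ be any $\lambda$-bet for arm $i$, with $\lambda>0$, and let $\alpha=\mu/5$. In a $\mu$-regular environment,
\[
\E\big[\,(b_t)^\alpha/\,\tilde b_t^{\alpha\lambda}\ \big|\ o_1,\dots,o_{t-1}\big]\le1 .
\]
\end{lemma}

The hypothesis $x\ge0$ implies $L\ge10\log N+10$. So we may apply Theorem~\ref{thm:scalar}(b) to arm $i$, with $U=R+\hG_n$. We obtain bets such that, on every transcript,
\[
\max_{\lambda\in\Lambda}\big(\log B^\lambda_n+\lambda(R+L+\hG_n)\big)\ge L-4\log N-10 .
\]
We first extend this to earlier times. Take any prefix of length $t$, and continue the game with all rewards equal to $1$. By~\eqref{eq:bet}, the variable $\sum_{\lambda}\prod_{s>t}(b^\lambda_se^\lambda)$ has mean at most $N$. So on some continuation every one of these products is at most $N$. On that continuation $\hG_n=\hG_t+n-t$, and hence
\begin{equation}\label{eq:anytime}
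\max_{\lambda\in\Lambda}\big(\log B^\lambda_t+\lambda(R+L+\hG_t)\big)\ge x_1,\qquad\text{where }x_1=L-5\log N-10 .
\end{equation}

Let $\ell=\log(KN/\eta)$. By Lemma~\ref{lem:compare} and Ville's inequality, with probability at least $1-\eta$,
\[
\alpha\log B^\lambda_t+\alpha\lambda\,\tG^{\alpha\lambda}_{i,t}\le\ell\qquad\text{for all $i$, all $t$ and all $\lambda\in\Lambda$.}
\]
Note that $\alpha x_1-\ell\ge2x$. For the maximizing $\lambda$ in~\eqref{eq:anytime}, we conclude that
\begin{equation}\label{eq:unrounded}
\tG^{\alpha\lambda}_{i,t}+\frac{2x}{\alpha\lambda}\le R+L+\hG_t .
\end{equation}
It remains to round the scale. Since $x\ge0$ and $L\le n$, we have $\alpha\ge2/n$, so $\alpha\lambda\ge n^{-2}$. Thus some $\lambda'\in D$ lies in $[\alpha\lambda/2,\alpha\lambda]$. For $y\ge0$ and $p\in(0,1]$, the function $\lambda\mapsto\log(1+(e^{\lambda y}-1)/p)$ is concave on $[0,\infty)$ and vanishes at $0$. Hence $\tG^\lambda_{i,t}$ is nondecreasing in $\lambda$. So $\tG^{\lambda'}_{i,t}+x/\lambda'$ is at most the left side of~\eqref{eq:unrounded}, which proves part (b). \qed

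\subsection{Which behaviors can be defended}

Let $\mathcal B$ be any MAB algorithm, designed for any class of benign environments. Another algorithm \emph{imitates} $\mathcal B$ on a run if the two prescribe the same $p_t$ in every round of that run. We use the following bound for {\EXPp} \citep[Theorem~2.4]{B10}: when tuned for $n'$ rounds and confidence $\delta$, it is $(5.15\sqrt{n'K\log(K/\delta)},\,\delta)$-safe.

\begin{corollary}\label{cor:defend}\leavevmode
\begin{itemize}\setlength{\itemsep}{0pt}
\item[(a)] For all $R$, $x$ and $\delta$, there is an $\big(R+1+5.15\sqrt{nK\log(K/\delta)},\ \delta+K|D|e^{-x}\big)$-safe algorithm that imitates $\mathcal B$ on every run with $\max_tT_t(x)\le R$.
\item[(b)] Let $L,\mu,\eta,x$ be as in Theorem~\ref{thm:test}(b), and fix a $\mu$-regular environment. Suppose that some $(R,e^{-L})$-safe algorithm imitates $\mathcal B$ there with probability at least $1-\eta$. Then $\mathcal B$ satisfies $\max_tT_t(x)\le R+L$ there with probability at least $1-2\eta$.
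\end{itemize}
\end{corollary}
\begin{proof}
For (a), run $\mathcal B$ up to the first round $\tau$ with $T_\tau(x)>R$, and run {\EXPp} afterwards. On the event in Theorem~\ref{thm:test}(a), we have $R_\tau\le R_{\tau-1}+1\le R+1$, and $R_n\le R$ if there is no such round. Regret is subadditive over time intervals, so the bound follows.

For (b), apply Theorem~\ref{thm:test}(b) to the safe algorithm. A run on which it imitates $\mathcal B$ has the same probability, and the same statistics $T_t$, under both algorithms.
\end{proof}

The test also shows how any safe algorithm must randomize. Fix $\eps\in(0,1/2]$. Let $C_{i,t}$ count the rounds $s\le t$ with $g_{i,s}=0$ and $p_{i,s}\le\eps$. Let $V_{i,t}=R+L+\hG_t-G_{i,t}$ be the algorithm's margin against arm $i$.

\begin{corollary}\label{cor:schedule}
In the setting of Theorem~\ref{thm:test}(b), suppose that $x\ge4\log(K|D|/\eta)$. With probability at least $1-2\eta$,
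\[
C_{i,t}\le45\,V_{i,t}+90\,\eps\,V_{i,t}^2/x\qquad\text{for all $i$ and $t$.}
\]
\end{corollary}
\begin{proof}
Fix $i$ and $\lambda\in D$, and let $Y_s=(\tilde b^\lambda_se^{\lambda g_{i,s}})^{1/2}$. Given the past and the rewards of round $s$, the mean of $Y_s$ is at most $1$. In a counted round, put $p=p_{i,s}$ and $p'=1-(1-p)e^{-\lambda}$, so that $0.3\lambda\le p'-p\le\lambda$. In such a round the mean is
\[
\sqrt{pp'}+\sqrt{(1-p)(1-p')}\le1-\tfrac12\big(\sqrt{p'}-\sqrt p\big)^2\le1-\frac{(p'-p)^2}{4(p+p')}\le1-\frac{\lambda^2}{90(\eps+\lambda)} .
\]
Ville's inequality and a union bound show that, with probability at least $1-\eta$, for all $i$, $t$ and $\lambda\in D$,
\[
\frac\lambda2\big(G_{i,t}-\tG^\lambda_{i,t}\big)+\frac{\lambda^2\,C_{i,t}}{90(\eps+\lambda)}\le\frac x4 .
\]
If also $T_t(x)\le R+L$, then some $\lambda\in D$ satisfies
\[
\frac{\lambda\,C_{i,t}}{45(\eps+\lambda)}+\frac x{2\lambda}\le V_{i,t}.
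\]
Hence $1/\lambda\le2V_{i,t}/x$ and $C_{i,t}\le45V_{i,t}(1+\eps/\lambda)$.
\end{proof}

To interpret this, take a stochastic instance in which arm $i$ has a small gap $\Delta$, and a time at which $V_{i,t}=O(\Delta t)$. With $\eps=cx/(\Delta^2t)$, the bound reads $C_{i,t}=O((\Delta+c)t)$. So only a small fraction of the rounds can combine a zero reward with a sampling probability far below $L/(\Delta^2t)$. This is the shape of the re-sampling schedule of \citet{BS12}.

\subsection{Computing the best attack for a given defense}

Fix a finite game, and a prior over distributions on $Z$. In the benign world, one distribution is drawn from the prior and the outcomes are i.i.d.\ from it. The posterior depends only on how often each observation has occurred. We treat the posterior mean, as a function of these counts, as given. Constants in $O(\cdot)$ may depend on the game.

\begin{corollary}\label{cor:frontier}
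Let $4\log N+11\le L\le n$, and suppose that some algorithm is $(R,e^{-L})$-safe. By solving $\exp(O(L\log^2n))$ linear programs, each with $K$ variables and $O(N)$ constraints, one obtains an algorithm such that:
\begin{itemize}\setlength{\itemsep}{0pt}
\item[(a)] it is $(R+2L+1,\ KN^5e^{11-L})$-safe;
\item[(b)] its expected reward in the benign world is at least that of every $(R,e^{-L})$-safe algorithm.
\end{itemize}
\end{corollary}

For $\delta=1/\mathrm{poly}(n)$ the number of programs is $\exp(O(\log^3n))$, whereas the game tree has size exponential in $n$.

\begin{proof}
Let $x=L-4\log N-11$. Take any $(R,e^{-L})$-safe algorithm, and its certificate at level $x+1$ from Theorem~\ref{thm:main}. All scales satisfy $\lambda\ge1/(4n)$. We modify each running sum $H_t=\sum_{s\le t}h^{i,\lambda}_s$ in three steps. Each step preserves~\eqref{eq:optimistic} and leaves the algorithm unchanged.

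First, average the wealth $e^{-\lambda H_t}$ with $e^{-\lambda t}$, which comes from the optimistic estimator $h\equiv1$. The new sum is at most $\min(H_t,t)+(\log2)/\lambda$. So it is at most $4n$, and the certificate holds at level $x$. Second, let $A=n+\lceil4nx\rceil$. The first time the sum would drop below $-A$, raise that increment so that the sum equals $-A$, and use $h\equiv1$ afterwards. If this happens, then $H_n+x/\lambda\le0$. Third, round every increment up to a multiple of $1/n$.

The result is a certificate of regret $R+2L+1$ at level $x$, whose running sums are multiples of $1/n$ in $[-A,4n+1]$. There are $O(n^3)$ such values.

Now consider a control problem whose state is the vector of $KN$ running sums on this grid, together with the observation counts. There are $\exp(O(L\log^2n))$ states. A terminal state has value $0$ if it satisfies~\eqref{eq:certificate} with regret $R+2L+1$ and level $x$, and value $-\infty$ otherwise. A control consists of a distribution $p$ and one vector of successor sums for each observation, subject to~\eqref{eq:optimistic}. We require $p(a)=0$ whenever some observation that action $a$ can produce leads to a state of value $-\infty$. A state with no admissible control has value $-\infty$.

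For fixed successors, these constraints are linear in $p$. So is the posterior expectation of the reward plus the next value. (Define the posterior arbitrarily at counts of probability zero.) Enumerating the successors, we can carry out backward induction with the stated number of linear programs.

The optimal policy has a certificate on every transcript, so Theorem~\ref{thm:main}(a) gives (a). Every $(R,e^{-L})$-safe algorithm, with its modified certificate, is a history-dependent policy that always ends in a state of value $0$. By backward induction its controls are admissible, and its expected reward is at most the optimal value. This gives (b).
\end{proof}

\appendix
\section{Proof of Lemma~\ref{lem:compare}}\label{app:compare}

Condition on the past observations. Then $I_t$ is independent of the reward vector. Write $b(a,g)$ for the value of the bet when arm $a$ is played and pays $g$, and let $p=p_{i,t}$. Define
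\[
f(g)=e^\lambda b(i,g),\qquad s(g)=e^{\lambda(1-g)},\qquad
c=\frac1{1-p}\sum_{a\ne i}p_{a,t}\,\max_{g\in\cG}e^\lambda b(a,g),
\]
with $c=1$ if $p=1$. Apply~\eqref{eq:bet} to a reward vector in which every arm $a\ne i$ attains its maximum above. This gives
\begin{equation}\label{eq:constraint}
(1-p)c+pf(g)\le s(g)\qquad\text{for all }g\in\cG .
\end{equation}
If $p=0$, then $c\le s(1)=1$, and Jensen's inequality bounds the expectation in the lemma by $c^\alpha\le1$. So assume $p>0$, and let $\beta(g)=(s(g)^\alpha-(1-p))/p\ge1$. By Jensen's inequality, the expectation in the lemma is at most
\[
\Sigma=(1-p)c^\alpha+p\,\E\big[f(g_{i,t})^\alpha/\beta(g_{i,t})\big].
\]

\xhdr{The case $c\le1$.}
Jensen's inequality and~\eqref{eq:constraint} give $(1-p)c^\alpha+pf^\alpha\le s^\alpha$. Equivalently, $pf^\alpha\le p\beta+(1-p)(1-c^\alpha)$. Dividing by $\beta\ge1$, we get $pf^\alpha/\beta\le p+(1-p)(1-c^\alpha)$. Hence $\Sigma\le1$.

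\xhdr{The case $c>1$.}
Write $c=e^\xi$, and put
\[
\omega=\frac{1-p}p,\qquad u=\omega(c-1),\qquad\zeta=\omega(e^\xi-1-\xi),\qquad\alpha'=\frac\alpha{1-\alpha}.
\]
Then $u=\omega\xi+\zeta$ and $\zeta\ge\omega\xi^2/2$. Since $\alpha\le1/5$, we also have $\alpha'\le5\alpha/4$. In this notation,
\begin{equation}\label{eq:sigma}
(\Sigma-1)/p=\omega(c^\alpha-1)+\E[f^\alpha/\beta]-1 .
\end{equation}
Comparing power series gives
\begin{equation}\label{eq:a1}
\omega(c^\alpha-1)\le\alpha\omega\xi+\alpha^2\zeta .
\end{equation}
At $g=1$ we have $\beta=1$, and $0\le f\le1-u$ by~\eqref{eq:constraint}. The binomial series gives
\begin{equation}\label{eq:a2}
f(1)^\alpha/\beta(1)\le1-\alpha u-\tfrac12\alpha(1-\alpha)u^2\le1-\alpha\omega\xi-\alpha\zeta-\tfrac25\alpha u^2 .
\end{equation}
For general $g$, let $y=\omega(1-c^{-\alpha'})\ge0$, so that $(1-p)c^{-\alpha'}+p(1+y)=1$. H\"older's inequality and~\eqref{eq:constraint} give
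\[
(1-p)+pf^\alpha(1+y)^{1-\alpha}\le\big((1-p)c+pf\big)^\alpha\big((1-p)c^{-\alpha'}+p(1+y)\big)^{1-\alpha}\le s^\alpha .
\]
Therefore $f^\alpha/\beta\le(1+y)^{-(1-\alpha)}\le1-(1-\alpha)y+y^2$. Since $\alpha'\omega\xi-\alpha'^2\zeta\le y\le\alpha'\omega\xi\le\alpha'u$, we obtain
\begin{equation}\label{eq:a3}
f(g)^\alpha/\beta(g)\le1-\alpha\omega\xi+\tfrac54\alpha^2\zeta+\tfrac{25}{16}\alpha^2u^2 .
\end{equation}
Use~\eqref{eq:a2} on the event $g_{i,t}=1$, which has probability at least $\mu=5\alpha$, and use~\eqref{eq:a3} on its complement. Together with~\eqref{eq:sigma} and~\eqref{eq:a1}, this yields
\[
(\Sigma-1)/p\le\alpha^2\zeta\,\big(1+\tfrac54-5\big)+\alpha^2u^2\big(\tfrac{25}{16}-2\big)\le0 ,
\]
which proves the lemma.

\begin{thebibliography}{99}\small

\bibitem[Auer et~al.(2002a)]{ACF02}
P.~Auer, N.~Cesa-Bianchi, and P.~Fischer. Finite-time analysis of the multiarmed bandit problem. \emph{Machine Learning}, 47, 2002.

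\bibitem[Auer et~al.(2002b)]{ACFS02}
P.~Auer, N.~Cesa-Bianchi, Y.~Freund, and R.~Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM Journal on Computing}, 32, 2002.

\bibitem[Auer and Chiang(2016)]{AC16}
P.~Auer and C.-K.~Chiang. An algorithm with nearly optimal pseudo-regret for both stochastic and adversarial bandits. In \emph{COLT}, 2016.

\bibitem[Bell and Cover(1988)]{BC88}
R.~Bell and T.~Cover. Game-theoretic optimal portfolios. \emph{Management Science}, 34, 1988.

\bibitem[Bubeck(2010)]{B10}
S.~Bubeck. \emph{Bandits Games and Clustering Foundations}. PhD thesis, Universit\'e Lille 1, 2010.

\bibitem[Bubeck and Slivkins(2012)]{BS12}
S.~Bubeck and A.~Slivkins. The best of both worlds: stochastic and adversarial bandits. In \emph{COLT}, 2012. arXiv:1202.4473.

\bibitem[Cover(1965)]{C65}
T.~Cover. Behavior of sequential predictors of binary sequences. In \emph{Fourth Prague Conference on Information Theory}, 1965.

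\bibitem[Dann et~al.(2023)]{DWZ23}
C.~Dann, C.-Y.~Wei, and J.~Zimmert. A blackbox approach to best of both worlds in bandits and beyond. In \emph{COLT}, 2023.

\bibitem[Foster et~al.(2015)]{FRS15}
D.~J.~Foster, A.~Rakhlin, and K.~Sridharan. Adaptive online learning. In \emph{NeurIPS}, 2015.

\bibitem[Foster et~al.(2022)]{FRSS22}
D.~J.~Foster, A.~Rakhlin, A.~Sekhari, and K.~Sridharan. On the complexity of adversarial decision making. In \emph{NeurIPS}, 2022. arXiv:2206.13063.

\bibitem[Foster et~al.(2023)]{FFGR23}
D.~J.~Foster, D.~P.~Foster, N.~Golowich, and A.~Rakhlin. On the complexity of multi-agent decision making: from learning in games to partial monitoring. In \emph{COLT}, 2023. arXiv:2305.00684.

\bibitem[Gerchinovitz and Lattimore(2016)]{GL16}
S.~Gerchinovitz and T.~Lattimore. Refined lower bounds for adversarial bandits. In \emph{NeurIPS}, 2016.

\bibitem[Gr\"unwald et~al.(2024)]{GHK24}
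P.~Gr\"unwald, R.~de~Heide, and W.~Koolen. Safe testing. \emph{Journal of the Royal Statistical Society B}, 86, 2024.

\bibitem[Hartline et~al.(2024)]{HLZ24}
J.~Hartline, S.~Long, and C.~Zhang. Regulation of algorithmic collusion. In \emph{Symposium on Computer Science and Law}, 2024.

\bibitem[Kelly(1956)]{K56}
J.~L.~Kelly. A new interpretation of information rate. \emph{Bell System Technical Journal}, 35, 1956.

\bibitem[Lai and Robbins(1985)]{LR85}
T.~L.~Lai and H.~Robbins. Asymptotically efficient adaptive allocation rules. \emph{Advances in Applied Mathematics}, 6, 1985.

\bibitem[Larsson et~al.(2025)]{LRR25}
M.~Larsson, A.~Ramdas, and J.~Ruf. The numeraire e-variable and reverse information projection. \emph{Annals of Statistics}, 53, 2025.

\bibitem[Lattimore and Gy\"orgy(2021)]{LG21}
T.~Lattimore and A.~Gy\"orgy. Mirror descent and the information ratio. In \emph{COLT}, 2021.

\bibitem[Lattimore and Szepesv\'ari(2020)]{LS20}
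T.~Lattimore and C.~Szepesv\'ari. Exploration by optimisation in partial monitoring. In \emph{COLT}, 2020.

\bibitem[Lee et~al.(2021)]{LLWZZ21}
C.-W.~Lee, H.~Luo, C.-Y.~Wei, M.~Zhang, and X.~Zhang. Achieving near instance-optimality and minimax-optimality in stochastic and adversarial linear bandits simultaneously. In \emph{ICML}, 2021.

\bibitem[Neu(2015)]{N15}
G.~Neu. Explore no more: improved high-probability regret bounds for non-stochastic bandits. In \emph{NeurIPS}, 2015.

\bibitem[Rakhlin and Sridharan(2017)]{RS17}
A.~Rakhlin and K.~Sridharan. On equivalence of martingale tail bounds and deterministic regret inequalities. In \emph{COLT}, 2017. arXiv:1510.03925.

\bibitem[Ramdas et~al.(2020)]{RRLK20}
A.~Ramdas, J.~Ruf, M.~Larsson, and W.~Koolen. Admissible anytime-valid sequential inference must rely on nonnegative martingales. arXiv:2009.03167, 2020.

\bibitem[Rustichini(1999)]{R99}
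A.~Rustichini. Minimizing regret: the general case. \emph{Games and Economic Behavior}, 29, 1999.

\bibitem[Sakhi et~al.(2024)]{SAAC24}
O.~Sakhi, I.~Aouali, P.~Alquier, and N.~Chopin. Logarithmic smoothing for pessimistic off-policy evaluation, selection and learning. In \emph{NeurIPS}, 2024.

\bibitem[Seldin and Slivkins(2014)]{SS14}
Y.~Seldin and A.~Slivkins. One practical algorithm for both stochastic and adversarial bandits. In \emph{ICML}, 2014.

\bibitem[Ville(1939)]{V39}
J.~Ville. \emph{\'Etude critique de la notion de collectif}. Gauthier-Villars, 1939.

\bibitem[Zhang(2026)]{Z26}
M.~Zhang. Achieving minimax-optimal first-order and best-of-both-worlds regret simultaneously in multi-armed bandits. arXiv:2610.39457, 2026.

\bibitem[Zhang et~al.(2018)]{ZKB18}
Y.~Zhang, E.~Knill, and P.~Bierhorst. Certifying quantum randomness by probability estimation. \emph{Physical Review A}, 98, 2018.

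\bibitem[Zimmert and Seldin(2021)]{ZS21}
J.~Zimmert and Y.~Seldin. Tsallis-INF: an optimal algorithm for stochastic and adversarial bandits. \emph{Journal of Machine Learning Research}, 22, 2021.

\end{thebibliography}

\end{document}
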